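# A Short Proof of the Coreset Theorem for $k$-Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Long recordings from cameras, markets and position sensors are often summarized by a function with a few linear pieces. Rosman, Volkov, Feldman, Fisher and Rus showed that a signal of $n$ points in $\mathbb{R}^d$ has a coreset of size $O(k\log n/\varepsilon^2)$, computable in $O(dn/\varepsilon^4)$ time, that gives the squared error of every $k$-piecewise linear function up to a factor of $1\pm\varepsilon$.

We give an elementary proof of about a page. The construction is a single loop that merges neighboring time intervals, by a rule adapted from the histogram literature. The analysis uses one counting argument, the Pythagorean theorem and the Cauchy–Schwarz inequality. It yields size $O(k/\varepsilon^2)$ and time $O(dn)$, deterministically and in one pass.

## 1 Introduction

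A video, a price history or a GPS trace may be too long to store, while the models to be tested against it are chosen only later. A *coreset* is a small summary from which the fitting cost of every model in a given family can be estimated.

For piecewise linear models, the main theorem of Rosman et al. [10, Theorem 4; Theorem 10 of their supplement] provides a $(k,\varepsilon)$-coreset of size $O(k\log n/\varepsilon^2)$ in time $O(dn/\varepsilon^4)$. Their proof has three stages. A recursive bicriteria algorithm estimates the optimal cost. The estimate sets a threshold for a greedy partition of time, whose size is then bounded by a separate argument. Finally, each part is compressed using the SVD, a dimension reduction theorem [5] and deterministic matrix sketching [6].

### 1.1 Main Contribution

We prove the same approximation guarantee, for the same data structure and cost function, by a simpler construction (Theorem 4). (i) The optimal cost is never estimated. Intervals are compared only with one another, so the bicriteria algorithm and the threshold disappear. (ii) The size bound is just the capacity of a list. (iii) Each interval is represented by four explicit points, so no matrix algorithm is needed.

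The only outside result we use is that the $j$ smallest of $N$ numbers can be found deterministically in $O(N)$ time [3]. It affects only the running time.

**Streaming and parallel computations.** The construction already runs on a stream, with memory independent of $n$. Summaries of adjacent time ranges can be combined repeatedly without weakening the guarantee.

### 1.2 Problem Statement

We use the setting of [10] and write $[n]=\{1,\dots,n\}$. Arithmetic operations, comparisons and square roots of real numbers take unit time.

**Definition 1** ($k$-segment). *A* signal *is a set $P=\{(t,p(t)) : t\in[n]\}$ with $p(t)\in\mathbb{R}^d$. A function $f:\mathbb{R}\to\mathbb{R}^d$, not necessarily continuous, is a* $k$-segment *if $\mathbb{R}$ splits into at most $k$ intervals on each of which $f$ is affine. Its cost is*
$$\mathrm{cost}(P,f)=\sum_{(t,q)\in P}\|q-f(t)\|^2 .$$
*For a weighted set of points, each term is multiplied by its weight. A $k$-segment of least cost is a* $k$-segment mean.

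**Definition 2** ($(k,\varepsilon)$-coreset). *A data structure $D$ with an estimate $\mathrm{cost}'(D,\cdot)$ is a* $(k,\varepsilon)$-coreset *for $P$ if every $k$-segment $f$ satisfies*
$$|\mathrm{cost}'(D,f)-\mathrm{cost}(P,f)|\le\varepsilon\,\mathrm{cost}(P,f).$$

### 1.3 Related Work

**Coresets for segmentation.** The data structure comes from [10], as does the idea of treating separately the few intervals that contain a breakpoint of the query. That paper also notes that size $O(k/\varepsilon^2)$ is attainable given an optimal segmentation, so the existence of coresets of this size is not new. The extension to decision trees by Jubran et al. [9] keeps both the bicriteria stage and the threshold partition.

**Histograms by merging.** The work closest to our proof is that of Acharya, Diakonikolas, Hegde, Li and Schmidt [1]; see also [2] for segmented regression. They pair consecutive intervals, merge all pairs except those of largest error, and use the unmerged pairs to bound the error of the merged ones. Our merging rule and the counting argument for inequality (3) are theirs. They use these to find one good fit with $O(k)$ pieces, that is, a bicriteria approximation. Our observation is that with $\Theta(k/\varepsilon^2)$ intervals, merging gives the coreset itself, and no second partition is needed. Merging whenever a streaming list fills up was used for maximum-error histograms by Buragohain, Shrivastava and Suri [4].

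**1-segment coresets.** Exact coresets of about $d$ points, computed in $O(nd^2)$ time, appear in [10] and [8, Section 3.5]. Our four points extend a device of Har-Peled and Kushal [7], who replace a set on a line by two weighted points with the same mean and variance.

Section 2 contains the construction and the entire proof. Section 3 adds a matching lower bound, on which the proof does not depend, and Section 4 concludes.

## 2 A Simple Coreset for $k$-segment Mean

The proof rests on three observations. i) On an interval where the query is affine, its cost is determined by the regression line and its residual. ii) Fewer than $k$ intervals remain, so it suffices that each has a small residual. iii) If an interval has a smaller residual than many disjoint intervals, then that residual is a small fraction of the cost of every query.

### 2.1 Computing a $k$-Segment Coreset

From now on, an *interval* is a set $I=\{b,\dots,e\}\subseteq[n]$. We say that $f$ *cuts* $I$ if $f$ is not affine on the real range $[b,e]$. In that case $[b,e]$ contains a breakpoint of $f$. Hence a $k$-segment cuts fewer than $k$ members of any family of disjoint intervals.

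For $S\subseteq[n]$ and functions $u,w$ with values in $\mathbb{R}^d$, put
$$\langle u,w\rangle_S=\sum_{t\in S}\langle u(t),w(t)\rangle,\qquad \|u\|_S^2=\langle u,u\rangle_S .$$
Let $g_I$ be the 1-segment mean on $I$, that is, the orthogonal projection of $p$ onto the affine functions on $I$. The *residual* of $I$ is $r(I)=\|p-g_I\|_I^2$.

The next definition is that of [10], where the sets $C$ also carry a weight (Definition 1 of their supplement). We additionally keep the times of $C$ inside $[b,e]$.

**Definition 3** ($\mathrm{cost}'(D,f)$). *Let $D$ be a set of tuples $(C,g,b,e)$ whose intervals $I=\{b,\dots,e\}$ partition $[n]$, where $C$ is a weighted set in $[b,e]\times\mathbb{R}^d$ and $g$ is affine. A tuple contributes $\|g-f\|_I^2$ if $f$ cuts $I$, and $\mathrm{cost}(C,f)$ otherwise. The sum of the contributions is $\mathrm{cost}'(D,f)$.*

**Theorem 4.** *Let $P$ be a signal of $n$ points in $\mathbb{R}^d$, let $k\ge1$ be an integer, and let $\varepsilon\in(0,1)$. Algorithm 1 returns a $(k,\varepsilon)$-coreset $D$ for $P$ with*
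$$|D|<4\lceil 10k/\varepsilon^2\rceil$$
*tuples, each of $O(d)$ numbers. It makes one pass over $P$, in $O(dn)$ time and $O(dk/\varepsilon^2)$ memory.*

---

**Algorithm 1:** MERGECORESET$(P,k,\varepsilon)$

**Input:** A signal $P$, an integer $k\ge1$, and $\varepsilon\in(0,1)$.
**Output:** A coreset $D$ as in Theorem 4.

1. Set $m:=\lceil 10k/\varepsilon^2\rceil$, and let $\mathcal{L}$ be an empty list of intervals.
2. **For** $t:=1$ **to** $n$:
   - (a) Append $\{t\}$ to $\mathcal{L}$.
   - (b) **If** $|\mathcal{L}|=4m$, group $\mathcal{L}$ into $2m$ consecutive pairs, and merge the $m$ pairs whose unions have the smallest residuals. Break ties arbitrarily.
3. **Return** $D:=\{(C_I,g_I,\min I,\max I): I\in\mathcal{L}\}$, with $C_I$ as in Claim 5.

---

We first deal with a single interval.

**Claim 5** (1-segment coreset). *For every interval $I=\{b,\dots,e\}$ there is a set $C_I\subseteq[b,e]\times\mathbb{R}^d$ of at most four equally weighted points such that $\mathrm{cost}(C_I,f)=\|p-f\|_I^2$ whenever $f$ does not cut $I$. Moreover, $g_I$, $r(I)$ and $C_I$ can be computed in $O(d)$ time from $b$, $e$ and the sums*
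$$\sum_{t\in I}p(t),\qquad \sum_{t\in I}t\,p(t),\qquad \sum_{t\in I}\|p(t)\|^2. \tag{1}$$

*Proof.* Let $N=|I|$. The times in $I$ have mean $\mu=(b+e)/2$ and standard deviation $s=\sqrt{(N^2-1)/12}\le(e-b)/2$. Since $\sum_{t\in I}(t-\mu)=0$, every affine function $u(t)=x+(t-\mu)y$ satisfies
$$\|u\|_I^2=N\big(\|x\|^2+s^2\|y\|^2\big)=\frac N2\big(\|u(\mu-s)\|^2+\|u(\mu+s)\|^2\big). \tag{2}$$

Put $v=(\sqrt{r(I)/N},0,\dots,0)\in\mathbb{R}^d$. For each of the two times $\tau=\mu\pm s$, place in $C_I$ the two points $(\tau,\,g_I(\tau)\pm v)$, each of weight $N/4$. The weights of coinciding points are added. If $f$ is affine on $[b,e]$, then so is $u=g_I-f$, and
$$\mathrm{cost}(C_I,f)=\frac N2\sum_{\tau=\mu\pm s}\big(\|u(\tau)\|^2+\|v\|^2\big)=\|g_I-f\|_I^2+r(I)=\|p-f\|_I^2 .$$
The three equalities are the parallelogram law, identity (2), and the Pythagorean theorem.

For the computation, projecting $p$ onto the orthogonal functions $1$ and $t-\mu$ gives $g_I(t)=x+(t-\mu)y$ with
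$$x=\frac1N\sum_{t\in I}p(t),\qquad y=\frac1{Ns^2}\sum_{t\in I}(t-\mu)p(t),$$
where $y=0$ if $N=1$. By (2), $r(I)=\|p\|_I^2-N(\|x\|^2+s^2\|y\|^2)$. All these quantities are obtained from (1) in $O(d)$ time. $\square$

*Proof of Theorem 4.* Fix a $k$-segment $f$ and let $c=\mathrm{cost}(P,f)$. The final list $\mathcal{L}$ partitions $[n]$. We claim that each of its intervals satisfies
$$r(I)\le\frac{\varepsilon^2c}{9k}. \tag{3}$$
A singleton has residual $0$. Any other $I$ was formed in an execution of Step 2(b), which passed over $m$ disjoint unions $J$ with $r(J)\ge r(I)$. At least $m-k\ge 9k/\varepsilon^2$ of these are not cut by $f$. Each uncut $J$ contributes $\|p-f\|_J^2\ge r(J)\ge r(I)$ to $c$. This proves (3).

**Approximation error.** Let $B$ be the union of the intervals of $\mathcal{L}$ that $f$ cuts, and let $g$ equal $g_I$ on each such $I$. There are fewer than $k$ of them, so (3) gives $\|g-p\|_B\le\varepsilon\sqrt c/3$. Also $\|p-f\|_B\le\sqrt c$. By Claim 5, the uncut intervals cause no error. Writing $g-f=(g-p)+(p-f)$ and applying Cauchy–Schwarz, we obtain
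$$\begin{aligned}
|\mathrm{cost}'(D,f)-c|&=\big|\,\|g-f\|_B^2-\|p-f\|_B^2\,\big|\\
&\le\|g-p\|_B^2+2\,\|g-p\|_B\,\|p-f\|_B\\
&\le\Big(\frac{\varepsilon^2}{9}+\frac{2\varepsilon}{3}\Big)c\;\le\;\varepsilon c .
\end{aligned}$$

**Size and running time.** The list shrinks whenever its length reaches $4m$, so $|D|<4m$. For each interval we store only its endpoints and the sums (1), which add under merging. The memory is therefore $O(dm)$. By Claim 5 and linear-time selection, a round of merging takes $O(dm)$ time. Each round shortens the list by $m$, so there are at most $n/m$ rounds. Appending the points and writing the at most $n$ output tuples also takes $O(dn)$ time. $\square$

**Remark.** Theorem 4 implies the accuracy, size and time guarantees of [10]. The statement there also names the procedures that build $D$, which we have replaced. As printed, they need a correction in any case, because of an oversight in the base case of BICRITERIA. For $k=3$ and the signal $(0,1,0,M)$ with $M$ large, they put the first three points in one tuple. The interpolating 3-segment then has cost $0$ but a positive estimate.

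### 2.2 Parallel and Streaming Implementation

Algorithm 1 does not need to know $n$, so Step 3 can be run at any moment to obtain a coreset for the stream so far.

To combine the lists of two adjacent time ranges, append the intervals of the later list to the earlier one, applying Step 2(b) after each. This takes $O(dm)$ time. Every interval is still either a singleton or the result of Step 2(b), which is all that (3) requires. The same size and error bounds thus hold after any number of combinations.

## 3 No Smaller Coreset for $k\ge4$

For the structure of Definition 3, the size in Theorem 4 is optimal up to a constant factor.

**Claim 6.** *Let $k\ge4$, $\varepsilon\in(0,1/3]$, $j=\lfloor(k-1)/3\rfloor$ and $n=\lceil j/\varepsilon^2\rceil$. For the signal $p(t)=(-1)^t$ on $[n]$, every $(k,\varepsilon)$-coreset as in Definition 3 has more than $n/4$ tuples.*

*Proof.* Suppose $|D|\le n/4$. Then there are at least $(n-2|D|)/3\ge n/6\ge j$ disjoint triples $\{t-1,t,t+1\}$, each inside one interval of $D$. Choose $j$ of them. On each, let $f$ take the values $(-1,2,-1)\cdot p(t)/\varepsilon$, interpolated linearly on $[t-1,t+1]$. Let $f=0$ elsewhere. Both $f$ and $-f$ have at most $3j+1\le k$ pieces.

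If an interval of $D$ contains a chosen triple, then both functions cut it, and $f$ is orthogonal to every affine function on it. On all other intervals $f$ vanishes. Hence $\mathrm{cost}'(D,f)=\mathrm{cost}'(D,-f)$.

The true costs are $\mathrm{cost}(P,\pm f)=A\mp8j/\varepsilon$, where $A=n+6j/\varepsilon^2<8j/\varepsilon^2$. A common estimate requires
$$(1-\varepsilon)(A+8j/\varepsilon)\le(1+\varepsilon)(A-8j/\varepsilon).$$
This means $A\ge8j/\varepsilon^2$, a contradiction. $\square$

## 4 Conclusions

A coreset for $k$-segmentation can be built without first approximating the $k$-segment mean. The pairs left unmerged in each round show that the merged ones are cheap relative to every query. Together with an exact formula for one interval, this proves the guarantees of [10] in one pass, with linear time and an optimal order of tuples.
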